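# Greedy Honest Forests with Constant Leaf Size and Proportional Subsamples Are Consistent Exactly in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest random forests are a standard tool for estimating regression functions and treatment effects. Their consistency theory requires either growing leaves or subsamples that are a vanishing fraction of the data. The default settings of the standard software satisfy neither requirement, and deep forests of this kind were recently shown to be inconsistent with one feature. In this paper we determine what happens in every dimension $d$ for honest forests that choose balanced splits by exhaustive search. Under mild regularity conditions they are $L^2$ consistent if and only if $d\ge2$, and their mean squared error is $(\ln n)^{-\Theta(d-1)}$. The result covers the CART criterion and the gradient criterion of causal forests. The reason is that two trees grown on overlapping subsamples almost never give a test point cells of similar shape.

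## I. Introduction

Consider a retailer who has run a randomized trial of a discount and wants to know which customers respond to it. A common choice is to fit a causal forest [1], [2] and leave its settings alone. In the `grf` package [3], each tree then receives half of the data. One part of this subsample places the splits and the other supplies the responses averaged in the leaves, a separation known as **honesty**. The node size is five. None of these numbers changes with the sample size $n$. Each tree therefore averages a handful of responses, and any two trees share a fixed fraction of their data. It is natural to ask whether such a forest converges to the truth.

Existing guarantees for response-dependent splits take one of two routes. The first makes the subsample a vanishing fraction of the data, so that different trees are nearly independent [1], [2], [4], [5]. The second lets the leaves grow, so that a single tree is already consistent [4], [6], [7], [8]. Neither applies here.

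What is known about the remaining regime is mostly negative. Lin and Jeon [9] bound the error of nonadaptive forests with small leaves below by a multiple of $(\ln n)^{-(d-1)}$, and Tang et al. [10] give conditions under which deep forests fail. Chetverikov, Shaikh and Wilhelm [11], focusing on a single feature, prove that deep regression, classification and causal forests are inconsistent however many trees are averaged. The closest positive results concern trees that ignore the responses. Klusowski [12] shows that the variance of fully grown centered forests decays logarithmically, and Arnould, Boyer and Scornet [13] prove consistency of interpolating median forests. In those models, independent coin tosses choose the split directions and force the leaves of different trees into different shapes.

With exhaustive search this mechanism is unavailable. Every threshold is chosen by the data, the same responses are reused at every depth, and two trees optimize correlated criteria. They could be drawn to the same leaf.

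We show that this does not happen. If each tree places its splits with a fraction $\rho$ of the data, the mean squared error of the infinite forest satisfies
$$
c\,(\ln n\,\ln\ln n)^{-(d-1)}\;\le\;\mathrm{MSE}\;\le\;C(\ln n)^{-c_\rho(d-1)},\qquad c_\rho=\frac{\min\{1,\ln(1/\rho)\}}{60}.
$$
The upper bound is our contribution. To our knowledge it is the first consistency result for exhaustive-search forests with bounded leaves and proportional subsamples. The lower bound adapts the arguments of [9] and [1], and shows that the form of the rate is right.

The proof has three steps. First, a greedy path forgets small perturbations of its current cell; the argument is a Gaussian relative of the isolation lemma [14]. Second, volume-preserving deformations of the sample at many scales spread out the shape of a deep cell. This step follows the spirit of the Mermin–Wagner argument [15] and uses a Mineka-type coupling [16]. Third, global hypercontractivity [17], [18] shows that the shape cannot be predicted from a fraction of the tree's own sample.

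Section II describes the algorithm and Section III gives examples. Section IV contains the consistency analysis, and Section V concludes. Proofs are in Section VI.

### A. Notations

The data are independent copies $(X_i,V_i)$, $i\le n$, of a feature vector $X\in[0,1]^d$ and a response vector $V$. The target is $\mu(x)=\mathbb E[V\mid X=x]$. We also write $X$ for an independent test point.

- Put $\ell=\ln n$, $K=\lceil(\ln\ell)^2\rceil$ and $M=e^K$. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$. Examples are $n^{-c}$ and $M^{-c}$.
- Boxes are axis-parallel. The *mass* of a region is $|R|=n\operatorname{vol}(R)$. For a finite set, $|T|$ is its cardinality.
- When the test point $x$ is fixed, we take it as the origin. Then $rR$ is the dilation of $R$ about $x$, and $v(z)=n\prod_j|z_j|$.
- Constants $c,C>0$ depend on the distribution and the fixed parameters, but not on $n$ or $x$. Throughout, $n$ is sufficiently large.

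## II. Algorithm

Each tree draws disjoint index sets $\mathcal A$ and $\mathcal E$ uniformly at random, of sizes $\lfloor\rho n\rfloor$ and $\lfloor\rho'n\rfloor$, where $\rho,\rho'>0$ and $\rho+\rho'\le1$. We call their observations *structure points* and *estimation points*.

### A. Splitting Criteria

Let $\#L$ be the number of structure points in a cell $L$, and let $\bar V_L$ be their mean response. A candidate split consists of a feature $j$ and a threshold $y$ equal to the $j$th coordinate of one of these points. It creates $L_-=L\cap\{z_j\le y\}$ and $L_+=L\setminus L_-$, and its score is
$$
\frac{\#L}{\#L_-\,\#L_+}\Big(\sum_{i\in\mathcal A:\,X_i\in L_-}a(\bar V_L)\cdot(V_i-\bar V_L)\Big)^2. \tag{1}
$$
Here $a(\cdot)$ is a fixed measurable map. For scalar $V$ and $a\equiv1$, this is the CART criterion.

**$\alpha$-Regularity.** A split is *admissible* if each child has at least $\max\{k,\alpha\,\#L\}$ structure points, where $k\ge1$ and $0<\alpha<1/2$.

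**Offered features.** Each node independently draws a nonempty set of features from a fixed law. Every singleton has probability at least $\pi/d$, for some $\pi>0$. The Poisson number of candidates in [2] and the forced single-feature step in [7] both have this property.

### B. Termination Rules

A node with no admissible split is a leaf. Almost surely, the number of structure points in a leaf is at most a constant depending on $k$ and $\alpha$.

### C. Leaf Response Estimation

A tree predicts the mean response of the estimation points in the leaf containing $x$. As in [7], a node without estimation points uses its parent's prediction. We write the prediction as $\sum_iw_i(x)V_i$.

### D. Algorithm

> **Algorithm 1: Greedy honest forest**
>
> **Input:** the data, $\rho,\rho',\alpha,k$, the law of the offered features, and $n_{\rm tree}$.
>
> **Training:** Repeat independently $n_{\rm tree}$ times.
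> 1. Draw $\mathcal A$ and $\mathcal E$.
> 2. Grow a tree on $\mathcal A$. At each node, maximize (1) over all admissible splits on the offered features. Break ties by the smallest feature, then the smallest threshold.
> 3. Fill the leaves with $\mathcal E$.
>
> **Prediction:** $\hat\mu(x)$ is the average of the tree predictions.

## III. Examples

### A. Simple 2D Example

This example gives the intuition and is not used in the proofs. Let $X$ be uniform on the square and let $V$ be pure noise. The leaf at $x$ has area of order $1/n$, which leaves about $\ln n$ essentially different aspect ratios. Leaves with very different aspect ratios meet in a tiny area and average different observations. So the forest reduces variance if its trees rarely agree on the aspect ratio.

Now apply $(z_1,z_2)\mapsto(e^\eta z_1,e^{-\eta}z_2)$ to the points near $x$. This preserves their distribution. For small $\eta$, we will show that the deeper splits usually move with the points, so the aspect ratio of the leaf is multiplied by $e^{2\eta}$. The operation can be repeated at nearly $\ln n$ scales, and hence no aspect ratio can be likely. In one dimension there is no such map.

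### B. Regression and Class Probabilities

Take $V=Y$ and $a\equiv1$. The assumptions of Section IV hold for binary $Y$ when the feature density and the class probability are Hölder continuous, the density is positive, and the probability stays away from $0$ and $1$. With such a density, they also hold for $Y=\mu(X)+\epsilon$ when $\mu$ is Hölder and $\epsilon$ is independent bounded noise with a density of bounded variation.

### C. Treatment Effects

For a binary treatment $W$, take $V=(W,Y,WY)$ and
$$
t(v)=\frac{v_3-v_1v_2}{v_1(1-v_1)},\qquad a(v)=\big(-v_2-(1-2v_1)t(v),\,-v_1,\,1\big),
$$
with $t(v)=0$ if $v_1\in\{0,1\}$. The summand in (1) becomes $(W_i-\bar W)\{Y_i-\bar Y-(W_i-\bar W)t(\bar V)\}$, the causal forest pseudo-outcome of [2].

Under unconfoundedness, the treatment effect is $\tau(x)=t(\mu(x))$. Its forest estimate $\hat\tau=t(\hat\mu)$ is a weighted difference of means. The conditions on $a$ below hold if the propensity stays away from $0$ and $1$ and $\operatorname{Var}(Y\mid X,W)$ is bounded below.

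## IV. Consistency Analysis

### A. Consistency of Honest Forests

**Definition 1.** The forest is *$L^2$ consistent* if $\mathcal R_n=\mathbb E\|\hat\mu(X)-\mu(X)\|^2\to0$.

We work under the following assumptions.

- $X$ has a density with $0<f_{\min}\le f\le f_{\max}$. The measure $f(x)\,\mathbb P(V\in\cdot\mid X=x)$ is Hölder continuous in $x$ in total variation, with exponent $\gamma\in(0,1]$.
- $V$ is bounded.
- The map $a$ is Lipschitz on a neighborhood of the range of $\mu$, and $\operatorname{Var}(a(\mu(x))\cdot V\mid X=x)$ is bounded away from zero.
- The dimension and all parameters other than $n_{\rm tree}$ are fixed.

For a fixed $x$, let $L_0\supset L_1\supset\cdots$ be the cells containing $x$. The feature sets $F_0,F_1,\dots$ offered along this path can be taken i.i.d. and independent of the data. Let $L^*$ be the first cell of mass at most $M$. Its *shape* $S\in\mathbb R^{d-1}$ is the vector of logarithms of its first $d-1$ side lengths. An event that refers to $S$ includes the requirement that $L^*$ exists.

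**Lemma 1.** There are $\alpha_0,c_0\in(0,1)$ such that the following hold outside an event of negligible probability.

1. Every $L_t$ of mass at least $\sqrt M$ is split, and $\alpha_0\le|L_{t+1}|/|L_t|\le1-\alpha_0$.
2. If consecutive such steps divide the mass by $e^w$ with $w\ge CK$, they divide every side by at least $e^{c_0w}$.
3. The weights $w_i(x)$ are supported in $L^*$, and $\operatorname{diam}L^*\le n^{-c}$.

*Proof.* See Appendix A.

Let $S'$ be the shape in a second, independently randomized tree on the same data. At the random test point $X$, put
$$p_n=\mathbb P(\|S-S'\|_\infty\le3K).$$

**Lemma 2.** For $d\ge2$, we have $\mathcal R_n\le CKp_n+C/n_{\rm tree}$, up to a negligible term.

*Proof.* See Appendix B.

Lemma 2 turns consistency into a question about the geometry of greedy partitions.

### B. Recursive Partitioning

In this subsection and the next, $d\ge2$. Fix $x$, and put $\kappa=\gamma c_0/12$ and $\lambda=c_0\kappa/(5d)$. A closed box $B=\prod_jB_j$ centered at $x$ is *suitable* if $U=4n^\lambda B$ lies in the feature space and
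$$|B|\ge n^\kappa,\qquad |U|\le n^{3\kappa},\qquad \operatorname{diam}U\le n^{-c_0/2}.$$
Fix a suitable $B$. We make two changes, both removed in Lemma 7.

First, we make the distribution homogeneous on $U$. Under the law $\mathbb Q$, an observation falls in $U$ with its original probability. Given that it does, its position is uniform, and its response is independent of its position and has the law of $V$ given $X=x$. Nothing changes outside $U$. Let $\theta\in[c,C]$ be the expected number of structure points per unit mass in $U$.

Second, we define the *$B$-path*. It ignores all candidates $(j,y)$ with $y\in B_j$ until its cell first lies in $n^\lambda B$. We call that time the *entrance*. From then on it follows the ordinary rule. The path may run out of candidates first, in which case there is no entrance and $S$ is undefined. Until Lemma 7, $L_t$ and $S$ refer to the $B$-path. A cell, or the step that splits it, is *live* if it comes at or after the entrance and has mass at least $\sqrt M$.

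A *sample* $\omega$ consists of the structure points and the sets $F_t$. Let $\mathcal G$ record $\mathcal A$ and all of $\omega$, except that for points in $B$ it records membership in $B$ instead of position. The path up to the entrance is $\mathcal G$-measurable, and its cells contain $B$. Given $\mathcal G$, the hidden positions are i.i.d. uniform on $B$.

Put $\Lambda=K^2$ and $N=\lfloor\ell/K^3\rfloor$. For $0\le b\le N+1$, define
$$m_b=n^{\kappa/2}e^{-2b\Lambda},\qquad H_b=\{z\in B:\ v(z)\le m_be^\Lambda\}.$$
All $m_b$ equal $n^{\kappa/2-o(1)}$. Finally, put
$$\varepsilon(V)=a(\mu(x))\cdot(V-\mu(x)),\qquad \nu(R)=\sum_{i\in\mathcal A:\,X_i\in R}\varepsilon(V_i).$$

**Definition 2.** A sample is *regular* if the following hold for every $H\in\{U,H_1,\dots,H_{N+1}\}$.

- **(R0)** For each $j$, every run of $w\ge K$ consecutive depths in $[0,\ell^2]$ contains at least $\pi w/(2d)$ depths with $F_t=\{j\}$.
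- **(R1)** For every box $R\subset U$, and for $h$ equal to $1$, $\varepsilon^2$ or a coordinate of $V$,
$$\Big|\sum_{i\in\mathcal A:\,X_i\in R\cap H}h(V_i)-\theta|R\cap H|\,\mathbb E[h(V)\mid X=x]\Big|\le\ell^2\big(1+\sqrt{|R\cap H|}\big).$$
- **(R2)** For all boxes $R\subset L\subset U$ with $0\in L$ and $|L|\ge\sqrt M$,
$$|\nu(R\cap H)|\le K\sqrt{|R|}+M^{-1/10}\sqrt{|L|}.$$

For a cell $L$ of mass $m$, let $L_{j,u}$ be the part of $L$ over the first fraction $u$ of side $j$. To a triple $p=(j,\sigma,u)$ with $\sigma=\pm1$ we assign the *ideal score*
$$Z(p)=\sigma\,\psi(u)\,\frac{\nu(L_{j,u})-u\,\nu(L)}{\sqrt m},\qquad\psi(u)=\frac1{\sqrt{u(1-u)}}.$$
Let $\operatorname{dist}(p,p')=|u-u'|$ if the two triples have the same feature and sign, and $1$ otherwise.

**Definition 3.** A step is *$\delta$-stable* if there is a triple $p^*=(j^*,\sigma^*,u^*)$, with $j^*$ offered and $u^*\in[\alpha,1-\alpha]$, such that:

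- **(S1)** $u^*$ is at least $\delta^{1/4}$ away from $\alpha$, from $1-\alpha$, and from the relative position of the origin on side $j^*$.
- **(S2)** $Z(p)\le Z(p^*)-\delta^{1/4}\sqrt{\operatorname{dist}(p,p^*)}$ whenever $j$ is offered, $u\in[\alpha,1-\alpha]$ and $\operatorname{dist}(p,p^*)\ge\delta^3$.

Below, $\delta$ is always a fixed negative power of $\ell$. Consider two boxes containing the origin. If corresponding faces lie at distances $r$ and $r'$ from it, their *discrepancy* is $|\ln(r/r')|$. Let $D(L,L')$ be the largest of the $2d$ discrepancies. This metric is invariant under positive diagonal maps.

**Lemma 3.** Let $\omega$ be regular, and let $L$ be a live cell of mass $m$ whose step is $\delta$-stable. Let $D(L,L')\le\delta$. Suppose that, for every box $R\subset2L$, a second sample $\omega'$ satisfies (R1) for $H=U$ with the right side doubled, and also
$$|\nu'(R)-\nu(R)|\le\delta^2\sqrt m. \tag{2}$$
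Split $L$ using $\omega$ and $L'$ using $\omega'$, with the same offered features. Then the children containing the origin are obtained by replacing the same face, and the two new faces have discrepancy at most $\delta^2$. Their distance from the origin is at least $\delta^{1/4}/2$ times the side of $L$ that was cut.

*Proof.* See Appendix C.

A stable step thus squares the error on the face it replaces. Lemma 4 shows that most steps are stable, even though each cell is selected with the same data that split it.

Put $\delta_0=\ell^{-1/100}$ and $\delta_{i+1}=\delta_i^2$, and let $\delta_*$ be the first term not exceeding $\ell^{-16(d+3)}$. We call $\delta_0,\dots,\delta_*$ the *levels*. Their number does not depend on $n$. A sample is *typical* if it is regular, has an entrance, and all its live steps are $\delta_*$-stable.

**Lemma 4.**

1. $\mathbb Q(\text{there is an entrance and }\omega\text{ is not typical})\le\ell^{-d-1}$.
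2. Outside an event of negligible probability, a typical sample has at most $\ell^{1-c}$ live steps with $L_t\subset B$ that fail to be stable at some level.

*Proof.* See Appendix D.

### C. The Shape of a Deep Cell

Lemma 5 states that no shape is likely, even given $\mathcal G$.

**Lemma 5.** For every $\mathcal G$-measurable vector $s$,
$$\mathbb Q(\|S-s\|_\infty\le2K)\le\ell^{-0.4(d-1)}.$$

*Proof.* See Appendix E.

A second tree sees a constant fraction of the hidden positions. To show that this does not help it, we use a form of the global hypercontractive inequality of [17], [18]. For a function $f$ of independent variables, let $f=\sum_Tf^T$ be its orthogonal Hoeffding decomposition, and let $f^{\le r}=\sum_{|T|\le r}f^T$.

**Lemma 6.** Let $f$ take values in $\{0,1\}$. Suppose that its conditional expectation given any $r$ or fewer variables is almost surely at most $\beta$. Then $\|f^{\le r}\|_2^2\le(128^r\beta)^{1/3}\,\mathbb Ef$.

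*Proof.* See Appendix F.

**Lemma 7.** For Algorithm 1 under the original distribution,
$$p_n\le C\ell^{-(d-1)\min\{1,\ln(1/\rho)\}/50}.$$

*Proof.* See Appendix G.

### D. Consistency of the Forest

**Theorem 1.** Under the assumptions of Section IV-A, for every $d\ge1$ and every $n_{\rm tree}$,
$$
c\,(\ln n\,\ln\ln n)^{-(d-1)}\le\mathcal R_n\le C(\ln n)^{-c_\rho(d-1)}+\frac C{n_{\rm tree}},\qquad c_\rho=\frac{\min\{1,\ln(1/\rho)\}}{60}.
$$
In particular, if $n_{\rm tree}\to\infty$, the forest is $L^2$ consistent if and only if $d\ge2$. In the setting of Section III-C, the upper bound also holds for $\mathbb E(\hat\tau(X)-\tau(X))^2$, and for the mean squared regret of the rule that treats when $\hat\tau>0$.

*Proof.* See Appendix H.

## V. Conclusion

With at least two features, a greedy honest forest needs neither growing leaves nor small subsamples to be consistent. Its error decays only logarithmically in this regime, so tuning remains worthwhile.

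The constant $c_\rho$ is not claimed to be sharp, and the bounds concern integrated error rather than error at a prescribed point. We have not treated the preliminary centering and the extra treatment-balance constraints that `grf` adds to its causal forest. Whether the usual confidence intervals are valid in this regime remains open.

## VI. Appendices

Two facts are used several times. First, direct integration shows that a box $L\ni0$ of mass $m\ge y$ satisfies
$$|L\cap\{v\le y\}|\le Cy\,(1+\ln(m/y))^{d-1}. \tag{3}$$

Second, *a sample is regular outside an event of negligible $\mathbb Q$-probability*. Property (R0) follows from Chernoff's bound. For the other two we approximate boxes by a finite family, as in [19].

For (R1), apply Bernstein's inequality to the polynomially many boxes on a grid of mesh $n^{-3}$. With probability $1-O(n^{-3})$, no slab of this grid contains three points. Every box then differs from a grid box by $O(1)$ points and $o(1)$ mass.

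For (R2), use the grid with coordinates $0$ and $\pm e^{-i/M}$, $0\le i\le3\ell M$. It has $e^{O(K)}$ boxes. For each grid box $R\subset U$, Bernstein's inequality gives $|\nu(R\cap H)|\le K\sqrt{|R|}+K^2$ with probability at least $1-2e^{-cK^2}$. Any box $R\subset L$ is the union of a possibly empty grid box and $O(1)$ boxes of mass at most $C|L|/M$. These remainders are controlled by (R1).

### A. Proof of Lemma 1

The argument for (R1), under the original distribution, gives $|\#R-\mathbb E\#R|\le\ell^2(1+\sqrt{|R|})$ for all boxes. A cell of mass at least $\sqrt M$ therefore has at least $c\sqrt M$ structure points and is split. Each child has a fraction at least $\alpha-o(1)$ of its probability, and hence at least $\alpha_0=\alpha f_{\min}/(2f_{\max})$ of its volume. This proves part 1.

By $\alpha$-regularity, all depths are $O(\ell)$. Dividing the mass by $e^w$ takes at least $w/\ln(1/\alpha_0)$ steps. By (R0), a fraction at least $\pi/(2d)$ of them cut side $j$, and each such cut multiplies that side by at most $1-\alpha_0$. This proves part 2 and the bound on the diameter. The same argument proves parts 1 and 2 for the live steps of a regular sample.

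Finally, $|L^*|\ge\alpha_0M$, and the estimation points are independent of $L^*$. So $L^*$ contains one of them with probability at least $1-e^{-cM}$. ∎

### B. Proof of Lemma 2

Let $\bar w_i$ be the expectation of $w_i(X)$ over the randomization $\Theta$ of the tree. Put $e_i=V_i-\mu(X_i)$ and $\Xi=\sum_i\bar w_ie_i$. The risk equals that of the infinite forest plus a term in $[0,C/n_{\rm tree}]$. Since $\mu$ is Hölder, Lemma 1 shows that the error of the infinite forest is $\Xi$ plus a term of negligible $L^2$ norm. These observations hold for $d=1$ as well.

Condition on $X,X_1,\dots,X_n$, and take Hoeffding decompositions in the responses. For fixed $\Theta$, the weight $w_i$ depends only on responses in $\mathcal A$ and vanishes if $i\in\mathcal A$. Hence $\bar w_i^T=0$ when $i\in T$. Also, by Cauchy–Schwarz,
$$\|\bar w_i^T\|_2^2\le\mathbb P(T\subset\mathcal A)\,\mathbb E_\Theta\|w_i^T\|_2^2\le\rho^{|T|}\,\mathbb E_\Theta\|w_i^T\|_2^2.$$
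The component of $\Xi$ on a set $T$ is $\sum_{i\in T}e_i\bar w_i^{T\setminus\{i\}}$. Since $\sum_iw_i^2\le1$, we obtain
$$\mathbb E\|\Xi\|^2\le C\,\mathbb E\sum_{i,T}(|T|+1)\|\bar w_i^T\|_2^2\le CK\,\mathbb E\sum_i\bar w_i^2+C\sup_{r\ge K}(r+1)\rho^r.$$
The last term is negligible.

Next, $\mathbb E\sum_i\bar w_i^2=\mathbb E\sum_iw_iw_i'$. Up to a negligible term, this is at most the probability that the cells $L^*$ of the two trees contain a common observation. If $\|S-S'\|_\infty>3K$, their intersection has mass at most $Me^{-3K}$, so it lies in $\{v\le e^{-2K}\}$. By (3), this set contains an observation with probability at most $Ce^{-2K}\ell^{d-1}$, which is negligible. ∎

### C. Proof of Lemma 3

We first compare actual and ideal scores. By (R1), uniformly for $u\in[\alpha/2,1-\alpha/2]$,
$$\#L_{j,u}=\theta um+O(\ell^2\sqrt m),\qquad\sum_{i\in\mathcal A:\,X_i\in L_{j,u}}(V_i-\mu(x))=O(\ell^2\sqrt m).$$
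The same bounds hold for $u=1$. Since $a$ is Lipschitz near $\mu(x)$, the square root of (1) equals $\theta^{-1/2}\max_\sigma Z(j,\sigma,u)+O(\ell^4/\sqrt m)$. The admissible fractions form $[\alpha,1-\alpha]$ up to negligible changes of the endpoints. The same statements hold for $L'$ and $\omega'$.

Let $Z'$ be the ideal score of $(L',\omega')$. We regard both scores as functions of the threshold, and measure thresholds by their relative position in $L$. We claim that for triples with $u\in[3\alpha/4,1-3\alpha/4]$,
$$|(Z'-Z)(p)-(Z'-Z)(p^*)|\le CK\sqrt{\delta\,\operatorname{dist}(p,p^*)}+C\delta^2. \tag{4}$$

By (2), we may replace $\omega'$ with $\omega$ at a cost of $C\delta^2$. Put
$$A(y)=\nu(L\cap\{z_j\le y\})/\sqrt m,\qquad A'(y)=\nu(L'\cap\{z_j\le y\})/\sqrt m.$$
The symmetric difference of $L$ and $L'$ consists of $O(1)$ boxes of mass $O(\delta m)$. Its part between two thresholds at relative distance $r$ has mass $O(\delta rm)$. Up to negligible terms, (R2) therefore gives:

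- $|A|\le CK$, with increments at most $CK\sqrt r$;
- $|A'-A|\le CK\sqrt\delta$, with increments at most $CK\sqrt{\delta r}$.

Each ideal score is a linear combination of the partial sum and the total sum, with coefficients smooth in the threshold. The coefficients for $L$ and $L'$ differ by $O(\delta)$, and this difference has increments $O(\delta r)$. Expanding gives (4).

Let $p$ be the split chosen for $(L',\omega')$, with the sign that makes $Z'(p)\ge0$. By (S1), the partition at $p^*$ is admissible for $L'$. So $Z'(p)\ge Z'(p^*)$ up to a negligible term, and
$$Z(p)\ge Z(p^*)-CK\sqrt{\delta\,\operatorname{dist}(p,p^*)}-C\delta^2. \tag{5}$$

The fraction of $p$ is within $C\delta$ of $[\alpha,1-\alpha]$. Suppose it lies outside this interval. Moving it to the nearest endpoint changes $Z$ by at most $CK\sqrt\delta$. At that endpoint, (S1) and (S2) give a gap of at least $\delta^{3/8}$, contradicting (5). So the fraction lies in $[\alpha,1-\alpha]$, and then (S2) and (5) force $\operatorname{dist}(p,p^*)<\delta^3$.

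This conclusion applies in particular to $(L',\omega')=(L,\omega)$. Both splits thus use feature $j^*$ and lie within $\delta^3$ of $u^*$. By (S1), they are on the same side of the origin, at relative distance at least $\delta^{1/4}/2$ from it. Their discrepancy is at most $C\delta^{3-1/4}\le\delta^2$. ∎

### D. Proof of Lemma 4

**Step 1: a Gaussian estimate.** Fix $u_0\in[0,1]$ and $z_0\in[-\infty,\infty)$. Call a continuous function $z$ on $\{\pm1\}\times[\alpha,1-\alpha]$ *sharp* if it has a maximizer $p^*$ such that:

- (S1) holds with the origin at $u_0$;
- (S2) holds for $z$ with constant $2\delta^{1/4}$ in place of $\delta^{1/4}$;
- $|z(p^*)-z_0|\ge2\delta^{1/4}$.

Consider
$$z(\sigma,u)=\sigma\psi(u)\{l(u)+\bar s\,\mathbb B(\varphi(u))\}. \tag{6}$$
Here $\mathbb B$ is a Brownian bridge, $\bar s\in[c,C]$, and $l$ is affine with coefficients $O(K)$. The map $\varphi$ is affine with slope in $[1,C]$ and sends $[\alpha/2,1-\alpha/2]$ into $[0,1]$. We claim that
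$$\mathbb P(z\text{ is not sharp})\le CK\delta^{1/16}. \tag{7}$$

*The gap.* Fix $r\le\alpha/2$ and put $\epsilon=C_1\delta^{1/4}\sqrt r$. Partition $[\alpha,1-\alpha]$ into $O(1/r)$ intervals $I$ of length at most $r$. Let $\chi_I$ equal $1$ on $I$ and decrease linearly to $0$ at distance $r$ from $I$. Let $E_{\sigma,I}$ be the event that the lexicographically first maximizer lies in $\{\sigma\}\times I$. These events partition the probability space.

Shift $\mathbb B\circ\varphi$ by $-\sigma\epsilon\chi_I/(\bar s\psi)$. This lowers $z$ by $\epsilon$ on $\{\sigma\}\times I$ and by no more than $\epsilon$ anywhere. It therefore cannot create $E_{\sigma,I}$. It destroys $E_{\sigma,I}$ if some point at distance at least $2r$ from the maximizer has a gap smaller than $\epsilon$, since that point is not lowered. Call this a near tie.

The shift has Cameron–Martin norm $\varkappa\le C\epsilon/\sqrt r$. Its likelihood ratio is $\exp(\varkappa\Gamma_{\sigma,I}-\varkappa^2/2)$ for a standard normal variable $\Gamma_{\sigma,I}$. Thus
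$$\mathbb P(E_{\sigma,I},\text{ near tie})\le\mathbb E\big[\mathbf 1_{E_{\sigma,I}}(1-e^{\varkappa\Gamma_{\sigma,I}-\varkappa^2/2})\big]\le C\delta^{1/4}\,\mathbb E\big[\mathbf 1_{E_{\sigma,I}}(1+|\Gamma_{\sigma,I}|)\big].$$
Summing, the probability of a near tie is at most
$$C\delta^{1/4}(1+\mathbb E\max_{\sigma,I}|\Gamma_{\sigma,I}|)\le C\delta^{1/4}\sqrt{\ln(1/r)}.$$
Take $C_1$ large and use a union bound over the dyadic $r\ge c\delta^3$. The second condition of sharpness then fails with probability at most $CK\delta^{1/4}$.

*The value $z_0$.* For each $\sigma$, a shift of norm $O(\delta^{1/4})$ lowers all of $z(\sigma,\cdot)$ by $4\delta^{1/4}$. Hence $\max_uz(\sigma,u)$ lies within $2\delta^{1/4}$ of $z_0$ with probability $O(\delta^{1/4})$.

*The location.* Fix $u_1\in[\alpha,1-\alpha]$, and an interval $I\subset[\alpha,1-\alpha]$ of length $\delta^{1/8}$ with endpoint $u_1$. Write $\mathbb B(t)=\mathbb W(t)-t\mathbb W(1)$ for a Brownian motion $\mathbb W$. Outside a negligible event, $\sup|\mathbb W|\le K$, and $\mathbb W\circ\varphi$ oscillates by at most $K\delta^{1/8}$ within distance $\delta^{1/4}$ of $u_1$. Then
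$$z(\sigma,u)-z(\sigma,u_1)=\sigma\bar s\psi(u_1)\{\mathbb W(\varphi(u))-\mathbb W(\varphi(u_1))\}+O(K|u-u_1|).$$
If a maximizer with sign $\sigma$ lies within $\delta^{1/4}$ of $u_1$, the signed Brownian increment stays below $CK\delta^{1/8}$ throughout $I$. By the reflection principle, this has probability at most $CK\delta^{1/16}$. Apply the bound at $\alpha$, at $1-\alpha$, and at $u_0$ if it lies between them. This proves (7).

**Step 2: randomness that the path has not used.** Fix a feature $j$. A side has *scale* $q$ if its length is in $(2^{-q-1},2^{-q}]$. Live cells have $0\le q\le C\ell$.

A *window* of scale $q$ is a closed interval $J\subset[-2^{-q},2^{-q}]$ whose endpoints are odd multiples of $\alpha2^{-q}/16$. There are $O(1)$ windows per scale. A window *fits* a cell if it lies in the interior of side $j$ and covers the relative positions $[\alpha/2,1-\alpha/2]$. Every cell on the path has a fitting window of its scale.

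Put $O_q=B_j\cap[-2^{-q-K},2^{-q-K}]$. For each window $J$ of scale $q$, define an *auxiliary path*. It follows the rule of the $B$-path but also ignores thresholds in $J\cup O_q$ on feature $j$. We use one elementary observation: deleting candidates that did not win leaves the winner unchanged. So the two paths agree until the $B$-path cuts feature $j$ in $J\cup O_q$.

Let $\mathcal G_J$ record the whole sample, except that $j$th coordinates lying in $J$ are recorded only as belonging to $J$. The auxiliary path is $\mathcal G_J$-measurable. Let $L$ be one of its first $K$ live cells whose $j$th side has scale $q$, and suppose that $j$ is offered and $J$ fits $L$. Write $m=|L|$, and let $L^-$ and $L^J$ be the parts of $L$ to the left of $J$ and over $J$. Suppose also that
$$|\nu(L^-)|,\,|\nu(L^J)|,\,|\nu(L)|\le2K\sqrt m,\qquad\#L^J\le Cm,\qquad\sum_{i\in\mathcal A:\,X_i\in L^J}\varepsilon(V_i)^2\ge cm. \tag{8}$$
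These conditions are $\mathcal G_J$-measurable, and (8) holds for regular samples. Let $u_0$ be the relative position of the origin on side $j$. Let $z_0$ be the supremum of the ideal scores on the other offered features, over $u\in[\alpha,1-\alpha]$. Both are $\mathcal G_J$-measurable.

Given $\mathcal G_J$, the relative positions $\zeta_i$ in $J$ of the points of $L^J$ are i.i.d. uniform. Hence $Z(j,\cdot,\cdot)$ has the form (6), with $\bar s\,\mathbb B(t)$ replaced by
$$m^{-1/2}\sum_i\varepsilon(V_i)(\mathbf 1\{\zeta_i\le t\}-t). \tag{9}$$

We couple (9) to a bridge by Yurinskii's theorem [20, Ch. 10]. It states that a sum of independent centered vectors $\xi_i\in\mathbb R^h$ can be coupled within distance $3\epsilon$ of a Gaussian vector with the same covariance. The failure probability is at most $C\Delta(1+|\ln\Delta|/h)$, where $\Delta=h\epsilon^{-3}\sum_i\mathbb E\|\xi_i\|^3$.

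Apply it to (9) on a regular grid of $h=\lceil m^{1/20}\rceil$ points, with $\epsilon=m^{-1/20}$. Then $\Delta\le Cm^{-9/40}$. Between grid points, both processes oscillate by $O(m^{-1/50})$ except with probability $O(1/m)$, by Bernstein's inequality and Gaussian tail bounds. As $m\ge\sqrt M$, the uniform coupling error and its failure probability are negligible.

Let $\tilde Z$ be the ideal score on feature $j$ after all $j$th coordinates in $O_q$ are replaced by $0$. This evaluates the partial sum at a threshold displaced by a relative amount $O(2^{-K})$. By the modulus of continuity of the bridge, $\tilde Z$ has the same Gaussian approximation.

Let $A_{j,q}$ be the event that, for some $J$ and $L$ as above, $\tilde Z$ is not within uniform distance $\delta^2$ of a sharp function. Define $\mathcal F_q$ like $\mathcal G_J$, with $[-2^{-q},2^{-q}]$ in place of $J$. These $\sigma$-fields increase with $q$, and $\mathcal F_q\subset\mathcal G_J$. By (7),
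$$\mathbb Q(A_{j,q}\mid\mathcal F_q)\le CK^2\delta^{1/16}. \tag{10}$$
Moreover, $A_{j,q}$ does not depend on the positions within $O_q$, since the window endpoints lie outside $O_q$. So $A_{j,q}\in\mathcal F_{q+K}$ whenever $[-2^{-q-K},2^{-q-K}]\subset B_j$.

**Step 3: counting.** Suppose that the sample is regular, that live step $t$ is not $\delta$-stable, and that all earlier live steps are $\delta_*$-stable. Let $j$ be an offered feature with the largest supremum of ideal scores. Let $q$ be the scale of its side, and let $J$ be a fitting window. We show that $A_{j,q}$ occurs.

No earlier cut on feature $j$ lies in $J$, because $J$ is interior to the current side. None lies in $O_q$ either. Cuts before the entrance avoid $B_j$, and later ones are at distance at least $\delta_*^{1/4}2^{-q-2}$ from the origin by Lemma 3. Thus $L_t$ belongs to the auxiliary path. By (R0), at most $K$ live cells have scale $q$ on side $j$, so $L_t$ is among the cells considered in Step 2.

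By (R2), $Z-\tilde Z$ is negligible. If $\tilde Z$ were within $\delta^2$ of a sharp function $z$, then $Z(j,\cdot,\cdot)$ would be within $2\delta^2$ of it. By the choice of $j$, we would have $\max z\ge z_0+2\delta^{1/4}$. Since $4\delta^2\le\delta^{1/4}\delta^{3/2}$, the step would be $\delta$-stable. Hence $A_{j,q}$ occurs.

For part 1, apply this to the first live step that is not $\delta_*$-stable. By (10), such a step exists in a regular sample with probability at most $C\ell K^2\delta_*^{1/16}=o(\ell^{-d-1})$.

For part 2, fix a level $\delta$. All scales of cells inside $B$ satisfy the measurability condition after (10). Within each residue class of $q$ modulo $K$, the number of events $A_{j,q}$ is therefore dominated by a binomial variable of mean at most $C\ell K^2\delta^{1/16}$. Each event accounts for at most $K$ steps. By Chernoff's bound, the number of unstable steps is at most $CK^2(\ell K^2\delta_0^{1/16}+\ell^{1/3})$ outside a negligible event. Summing over the levels completes the proof. ∎

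### E. Proof of Lemma 5

Work on the $\mathcal G$-measurable event that there is an entrance. Moving points within $B$ does not affect the path up to that time.

**Step 1: tracking.** Let $\omega$ be typical. Its entrance cell has mass at least $n^\kappa$ and lies in $n^\lambda B$. By part 2 of Lemma 1, every live cell of mass at most $2m_0$ lies in $n^{-\lambda}B$. Call these cells *deep*.

Every face of a deep cell was created at a live step. By Lemma 3, its distance from the origin was then at least $\delta_*^{1/4}/2$ times the side. By (R0), the side shrinks by a factor $e^{cK}$ in $K$ steps. Therefore any $K$ consecutive deep steps replace all faces.

Now compare the path of $\omega$ with a second path, over a run of $\delta$-stable steps at which the conditions of Lemma 3 on the samples hold. Induction gives two conclusions:

- A distance of at most $\delta$, or of at most $\delta^2$, remains so.
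- A distance of at most $\delta$ becomes at most $\delta^2$ after $K$ deep steps.

We refer to these as *tracking*.

*Claim A.* Let $\omega$ be typical, and let a regular $\omega'$ be obtained from it by moving points within $H_b$, where $1\le b\le N+1$. Then $D(L_t(\omega),L_t(\omega'))\le\delta_*^2$ as long as $|L_t(\omega)|\ge m_{b-1}e^{-\Lambda/2}$.

Indeed, for such a cell $L$ of mass $m$, (3) gives $|2L\cap H_b|\le Cme^{-\Lambda/4}$. By (R1), the points of $H_b$ contribute a negligible multiple of $\sqrt m$ to $\nu(R)$ and $\nu'(R)$ for $R\subset2L$. So (2) holds with $\delta=\delta_*$, and tracking applies from the entrance.

**Step 2: deformations.** Put $\eta=\delta_0^5=\ell^{-1/20}$. For $1\le b\le N$, let $j(b)$ cycle through $1,\dots,d-1$. Let $g_b$ multiply coordinate $j(b)$ by $e^\eta$ and coordinate $d$ by $e^{-\eta}$.

Within each orthant, replace these two coordinates by $\ln|z_{j(b)}|$ and $|z_{j(b)}z_d|$. This change of variables has Jacobian one. When all other variables are fixed, the first ranges over a bounded interval as $z$ ranges over $B$. Let $\Phi_b$ add $\eta$ to it modulo the length of that interval if $z\in H_b$, and let $\Phi_b$ fix all other points.

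Up to a null set, $\Phi_b$ is a volume-preserving bijection of $B$ that preserves $v$. It therefore preserves every $H_{b'}$, and it preserves the law of the sample given $\mathcal G$. Also, $\Phi_bz=g_bz$ whenever $z\in H_b$ and $g_bz$ is interior to $B$.

*Block $b$* consists of the steps whose cell has mass in $(m_b,m_{b-1}]$. It is *calm* if all its steps are stable at every level.

*Claim B.* Let $\omega$ be typical with block $b$ calm, and let $e\in\{-1,0,1\}$. Let a regular $\omega'$ be obtained from $\Phi_b^e\omega$ by moving points within $H_{b+1}$. Then
$$D(g_b^eL_t(\omega),L_t(\omega'))\le\delta_*^2\quad\text{whenever }m_be^{-\Lambda/2}\le|L_t(\omega)|\le m_be^{\Lambda/2}.$$

To prove this, use Claim A up to the start of block $b$. For later cells $L$ of mass $m\ge m_be^{-\Lambda/2}$, the points of $H_{b+1}$ contribute negligibly, as in Claim A. These cells are deep. So for $R\subset2L$, up to a negligible multiple of $\sqrt m$,
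$$\nu'(R)-\nu(R)=\nu(g_b^{-e}R\cap H_b)-\nu(R\cap H_b).$$
The two boxes differ by $O(1)$ boxes of mass $O(\eta m)$. By (R2), the difference is at most $CK\sqrt{\eta m}\le\delta_0^2\sqrt m$. Tracking keeps the paths within $\delta_0^2$ during the block.

From the first time that $|4L_t|\le m_be^\Lambda$, we have $4L_t\subset H_b$. From then on, compare $L_t(\omega)$ with $g_b^{-e}L_t(\omega')$. The splitting rule commutes with positive diagonal maps, so the latter cells follow the rule for the sample $g_b^{-e}\omega'$. On $2L_t$, this sample agrees with $\omega$ outside $H_{b+1}$. Hence (2) holds at every level.

The initial distance in this comparison is at most $\delta_0^2+\eta\le\delta_0$. Tracking at the successive levels reduces it to $\delta_*^2$ in $O(K)$ steps. At that point the mass is still at least $m_be^{\Lambda-O(K)}>m_be^{\Lambda/2}$. Tracking at level $\delta_*$ maintains the bound, which proves Claim B.

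**Step 3: coupling.** Let $\xi_b,\zeta_b$, $1\le b\le N$, be fair bits, independent of each other and of $\omega$. Put $\omega_0=\omega$ and $\omega_b=\Phi_b^{\xi_b}\omega_{b-1}$. Call $b$ *neutral* if
$$D\big(g_bL_t(\omega_{b-1}),L_t(\Phi_b\omega_{b-1})\big)\le2\delta_*^2$$
for every $t$ at which one of the two cells has mass in $[\alpha_0m_b/2,2m_b]$. Neutrality is determined by $\omega$ and $\xi_1,\dots,\xi_{b-1}$.

Set $\xi_b'=\zeta_b$ if $b$ is neutral and $\xi'_b=\xi_b$ otherwise. Put $\omega_0'=\omega$ and $\omega_b'=\Phi_b^{\xi_b'}\omega_{b-1}'$. Given $\omega$, the $\xi_b'$ are again independent fair bits. Consequently each of $\omega_b$, $\Phi_b\omega_{b-1}$ and $\omega_b'$ has the same law as $\omega$ given $\mathcal G$.

By Lemma 4, outside an event of probability $C\ell^{-d}$, all these samples are typical and all but $o(N)$ blocks of $\omega_N$ are calm. Assume this for now.

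Every calm block $b$ of $\omega_N$ is neutral. Indeed, apply Claim B to $\omega_N$, taking $\omega'=\Phi_b^e\omega_b$ with $e=-\xi_b$ and with $e=1-\xi_b$. These two samples are $\omega_{b-1}$ and $\Phi_b\omega_{b-1}$, and the triangle inequality gives neutrality. Thus each of the $d-1$ directions has at least $N/(2d)$ neutral indices.

Write $\bar L_t=L_t(\omega_N)$, and let $t_b$ be the first time that $|\bar L_t|\le m_b$. Put $G_b=\prod_{i\le b}g_i^{\xi_i'-\xi_i}$. We prove by induction that
$$D(G_b\bar L_{t_b},L_{t_b}(\omega_b'))\le4\delta_*^2. \tag{11}$$
For $b=0$, this is Claim A.

For the induction step, put $\tilde\omega=\Phi_b^{\xi_b'}\omega_{b-1}$. Apply Claim A to the pairs $(\omega_N,\tilde\omega)$ and $(\omega'_{b-1},\omega_b')$. Together with the induction hypothesis, it gives
$$D\big(G_{b-1}L_{t_{b-1}}(\tilde\omega),L_{t_{b-1}}(\omega_b')\big)\le6\delta_*^2\le\delta_*.$$
The samples $\tilde\omega$ and $G_{b-1}^{-1}\omega_b'$ coincide on $2L_{t_{b-1}}(\tilde\omega)$. To see this, note that the box lies in $H_{b-1}\cap2n^{-\lambda}B$. Undoing one sequence of deformations and applying the other distorts coordinates by at most $e^{2\eta N}=n^{o(1)}$. So each $\Phi_i$ with $i<b$ acts as $g_i$ throughout. The last deformation is the same in both samples and commutes there with $G_{b-1}$.

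Since $t_b-t_{b-1}>K$, tracking gives
$$D(G_{b-1}L_{t_b}(\tilde\omega),L_{t_b}(\omega_b'))\le\delta_*^2.$$
Claim A with index $b+1$ gives $D(\bar L_{t_b},L_{t_b}(\omega_b))\le\delta_*^2$. Finally,
$$D\big(g_b^{\xi_b'-\xi_b}L_{t_b}(\omega_b),L_{t_b}(\tilde\omega)\big)\le2\delta_*^2,$$
trivially if $\xi'_b=\xi_b$ and by neutrality otherwise. These three bounds prove (11).

After time $t_N$, the samples $\omega_N$ and $G_N^{-1}\omega'_N$ coincide on $2\bar L_t$, so tracking continues through all live steps. The times at which the two paths reach mass $M$ differ by at most one. Hence, for $j\le d-1$,
$$S_j(\omega_N')=S_j(\omega_N)+\eta\sum_{b\text{ neutral},\ j(b)=j}(\zeta_b-\xi_b)+O(1).$$

Given $\omega$ and $\xi$, the sums are independent shifted binomial variables. With at least $N/(2d)$ terms, each has all its atoms bounded by $C/\sqrt N$. Since $\omega_N'$ has the law of $\omega$ given $\mathcal G$,
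$$\mathbb Q(\|S-s\|_\infty\le2K)\le C\ell^{-d}+\Big(\frac{CK}{\eta\sqrt N}\Big)^{d-1}\le\ell^{-0.4(d-1)}.\qquad∎$$

### F. Proof of Lemma 6

We follow the Gaussian replacement method of [17]. By approximation, we may assume that the variables $\omega_i$ take finitely many values. Let $\mathbb E_i$ average over $\omega_i$, and let $\Delta_T=\prod_{i\in T}(I-\mathbb E_i)$. Let $\mathsf N_s$ multiply each component $h^T$ by $s^{|T|}$.

Let $y$ be a constant, $Y$ a centered variable, and $\Gamma$ a centered Gaussian variable with the same variance. Then
$$\mathbb E(y+Y/2)^4\le y^4+2y^2\,\mathbb EY^2+\tfrac3{16}\mathbb EY^4\le\mathbb E(y+\Gamma/\sqrt3)^4+\mathbb EY^4.$$
Expand a function $h$ in products of orthonormal bases, and apply this inequality to one variable after another. In each resulting term, the variables in some set $T$ are kept and $\Delta_T$ is applied. The nonconstant basis functions of the other variables are replaced by independent standard Gaussians divided by $\sqrt3$. Gaussian hypercontractivity states that $\|\mathsf N_{1/\sqrt3}P\|_4\le\|P\|_2$ for a multilinear Gaussian polynomial $P$. It gives
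$$\|\mathsf N_{1/2}h\|_4^4\le\sum_T\mathbb E\Big[\big(\mathbb E[(\Delta_Th)^2\mid\omega_T]\big)^2\Big].$$

Take $h=\mathsf N_2f^{\le r}$ and put $w=\|f^{\le r}\|_2^2$. Only sets with $|T|\le r$ contribute. By orthogonality in the variables outside $T$,
$$\mathbb E[(\Delta_Th)^2\mid\omega_T]\le4^r\,\mathbb E[(\Delta_Tf)^2\mid\omega_T]\le16^r\beta.$$
The last step holds because $\Delta_Tf$ is a signed sum of $2^{|T|}$ averages of $f$, each with conditional second moment at most $\beta$. Also, $\sum_T\|\Delta_Th\|_2^2\le8^rw$. Therefore $\|f^{\le r}\|_4^4\le128^r\beta w$. By Hölder's inequality,
$$w=\mathbb E[ff^{\le r}]\le(\mathbb Ef)^{3/4}(128^r\beta w)^{1/4},$$
and the lemma follows. ∎

### G. Proof of Lemma 7

**Step 1: a fixed suitable box.** Work under $\mathbb Q$, with the $B$-path in the first tree. Partition $\mathbb R^{d-1}$ into cubes $I$ of side $K$, with centers $s_I$. Given $\mathcal G$, the indicator $f_I=\mathbf 1\{S\in I\}$ is a function of the independent hidden positions.

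Move at most $K$ hidden points of a typical sample to arbitrary positions in $B$. Every sum changes by $O(K)$, so the conditions of Lemma 3 on the samples hold at every live step with $\delta=\delta_*$. By tracking, $S$ changes by $O(1)$. Thus, after fixing any $K$ or fewer positions, the conditional mean of $f_I$ is at most
$$\beta=\sup_I\mathbb Q(\|S-s_I\|_\infty\le2K\mid\mathcal G)+\mathbb Q(\text{entrance, not typical}\mid\mathcal G).$$
Lemmas 4 and 5 give $\mathbb E\beta\le2\ell^{-0.4(d-1)}$.

Let $\mathcal D$ index the hidden points that are also structure points of the second tree. Given $\mathcal G$, this set is independent of the positions, and it contains a given set $T$ with probability at most $\rho^{|T|}$. Put $\hat f_I=\mathbb E[f_I\mid\mathcal G,\mathcal D,\omega_{\mathcal D}]$. For $r\le K$, Lemma 6 and $\sum_If_I\le1$ give
$$\sum_I\mathbb E[\hat f_I^2\mid\mathcal G]=\sum_{I,T}\mathbb Q(T\subset\mathcal D\mid\mathcal G)\,\|f_I^T\|_2^2\le(128^r\beta)^{1/3}+\rho^r.$$

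Given $(\mathcal G,\mathcal D,\omega_{\mathcal D})$, the second tree is independent of the remaining hidden positions. Only $O(1)$ cubes lie within $3K$ of $S'$. Therefore
$$\mathbb Q(\|S-S'\|_\infty\le3K)\le C\,\mathbb E\sup_I\hat f_I\le C\big\{(128^r\,\mathbb E\beta)^{1/3}+\rho^r\big\}^{1/2}.$$
Choose $r=\lfloor(d-1)(\ln\ell)/25\rfloor$, so that $128^r\le\ell^{0.2(d-1)}$. The right side is then at most
$$C\ell^{-(d-1)/30}+C\ell^{-(d-1)\ln(1/\rho)/50}.$$

The total variation distance between the two laws of the data is at most $C|U|(\operatorname{diam}U)^\gamma\le Cn^{-\gamma c_0/4}$. So the same bound holds for the $B$-path under the original distribution, uniformly in $x$ and $B$.

**Step 2: the actual path.** Consider the suitable boxes centered at $X$ whose half-sides belong to $\{n^{-i\lambda/2}:0\le i\le\lceil4/\lambda\rceil\}$. There are $O(1)$ of them. It suffices to show that, outside a negligible event, the actual path equals the $B$-path, with an entrance, for one of these boxes.

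Let $L$ be the first actual cell of mass at most $n^{2\kappa}$. By Lemma 1, its mass is at least $\alpha_0n^{2\kappa}$, and its sides are at most $n^{-c_0(1-2\kappa)}$. As the test point varies, these cells are disjoint, and their collection is independent of $X$. So with probability $1-O(n^{-\lambda/4})$, the point $X$ is at relative distance at least $n^{-\lambda/4}$ from every face of $L$. We may also assume that $X$ is farther than $n^{-c_0/2}$ from the boundary of the feature space.

Take the $j$th half-side of $B$ to be the largest allowed value below $n^{-\lambda/4}$ times side $j$ of $L$. Then $B$ lies in the interior of $L$, and $L\subset n^\lambda B$. Moreover,
$$|B|\ge cn^{2\kappa-d\lambda},\qquad|U|\le Cn^{2\kappa+d\lambda},\qquad\operatorname{diam}U\le Cn^{\lambda-c_0(1-2\kappa)},$$
so $B$ is suitable. No cut preceding $L$ has its threshold in the corresponding $B_j$. The $B$-path therefore agrees with the actual path up to its entrance, and follows the same rule afterward. A union bound over $B$ finishes the proof. ∎

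### H. Proof of Theorem 1

**Upper bound.** For $d=1$, the bound follows from the boundedness of $V$. For $d\ge2$, combine Lemmas 2 and 7 with $K=\ell^{o(1)}$.

In the setting of Section III-C, $\hat\tau$ is bounded and $t$ is Lipschitz near the range of $\mu$. Hence $|\hat\tau-\tau|\le C\|\hat\mu-\mu\|$. The regret at $x$ is $|\tau(x)|$ if the wrong treatment is chosen and zero otherwise, so it is at most $|\hat\tau(x)-\tau(x)|$.

**Lower bound.** By Appendix B, it suffices to bound $\mathbb E\|\Xi\|^2$ from below. Put $\hat w_i=\mathbb E[w_i(X)\mid X,X_i]$. By honesty, $\mathbb E[\Xi\mid X,X_i,V_i]=\hat w_ie_i$. These projections are orthogonal, and $\mathbb E[\|e_i\|^2\mid X_i]\ge c$. Thus
$$\mathbb E\|\Xi\|^2\ge c\,n\,\mathbb E\hat w_1^2. \tag{12}$$

Fix a constant $k_1$ larger than the maximal leaf size. The first nodes on each branch with at most $k_1$ structure points form a partition into at most $n/(\alpha k_1)$ cells. A cell of probability $p$ contains $X$ and no estimation point with probability $p(1-p)^{|\mathcal E|}\le1/|\mathcal E|$. So, for $k_1$ large, the cell used for prediction has at most $k_1$ structure points with probability at least $3/4$.

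On this event, $w_i>0$ implies that the box spanned by $X$ and $X_i$ contains at most $k_1$ structure points. For an estimation point, this has conditional probability at most $Ce^{-cv(X_i)}$, where $X$ is taken as the origin. By (3), the expected number of such points with $v(X_i)>y$ is at most
$$C\ell^{d-1}\sum_{r\ge\lfloor y\rfloor}(r+1)e^{-cr}.$$
This is at most $1/4$ for $y=C'(\ln\ell)^{d-1}$ with $C'$ large. Consequently $n\,\mathbb E[\hat w_1\mathbf 1\{v(X_1)\le y\}]\ge1/2$. By Cauchy–Schwarz and (3),
$$\tfrac14\le n\,\mathbb E\hat w_1^2\cdot n\,\mathbb P(v(X_1)\le y)\le n\,\mathbb E\hat w_1^2\cdot C(\ell\ln\ell)^{d-1}.$$
Together with (12), this proves the lower bound. ∎

## References

[1] S. Wager and S. Athey. "Estimation and inference of heterogeneous treatment effects using random forests." *Journal of the American Statistical Association* 113 (2018).

[2] S. Athey, J. Tibshirani and S. Wager. "Generalized random forests." *Annals of Statistics* 47 (2019).

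[3] J. Tibshirani et al. *grf: Generalized Random Forests.* R package, version 2.6.1 (2026).

[4] E. Scornet, G. Biau and J.-P. Vert. "Consistency of random forests." *Annals of Statistics* 43 (2015).

[5] J. Bettinger and F. Portier. "A new look at forests: the double bootstrap random forest." arXiv:2612.09941 (2026).

[6] N. Meinshausen. "Quantile regression forests." *Journal of Machine Learning Research* 7 (2006).

[7] Y. Zhao, X. Fang and D. Simchi-Levi. "A practically competitive and provably consistent algorithm for uplift modeling." *IEEE International Conference on Data Mining* (2017).

[8] M. Bladt and R. F. Lemvig. "Consistency of honest decision trees and random forests." arXiv:2601.14991 (2026).

[9] Y. Lin and Y. Jeon. "Random forests and adaptive nearest neighbors." *Journal of the American Statistical Association* 101 (2006).

[10] C. Tang, D. Garreau and U. von Luxburg. "When do random forests fail?" *NeurIPS* (2018).

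[11] D. Chetverikov, A. Shaikh and D. Wilhelm. "Inconsistency of deep random forests." arXiv:2612.06569 (2026).

[12] J. M. Klusowski. "Sharp analysis of a simple model for random forests." *AISTATS* (2021).

[13] L. Arnould, C. Boyer and E. Scornet. "Is interpolation benign for random forest regression?" *AISTATS* (2023).

[14] K. Mulmuley, U. Vazirani and V. Vazirani. "Matching is as easy as matrix inversion." *Combinatorica* 7 (1987).

[15] N. D. Mermin and H. Wagner. "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models." *Physical Review Letters* 17 (1966).

[16] T. Lindvall. *Lectures on the Coupling Method.* Wiley (1992).

[17] P. Keevash, N. Lifshitz, E. Long and D. Minzer. "Hypercontractivity for global functions and sharp thresholds." *Journal of the American Mathematical Society* 37 (2024).

[18] N. Keller, N. Lifshitz and O. Marcus. "Sharp hypercontractivity for global functions." arXiv:2307.01356 (2023).

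[19] S. Wager and G. Walther. "Adaptive concentration of regression trees, with application to random forests." arXiv:1503.06388 (2015).

[20] D. Pollard. *A User's Guide to Measure Theoretic Probability.* Cambridge University Press (2002).
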